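# SUPERLINEAR CONVERGENCE OF AN EXTRAPOLATED AUGMENTED LAGRANGIAN METHOD FOR ANALYTIC OPTIMIZATION PROBLEMS, WITHOUT CONSTRAINT QUALIFICATIONS OR SECOND-ORDER SUFFICIENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that degeneracy is no obstacle to superlinear convergence when the data of an optimization problem are real analytic. The method uses an augmented Lagrangian with frozen multiplier estimates and a small proximal term. Each step of its acceleration phase consists of an extrapolation, one evaluation of first and second derivatives, and one linear solve. Suppose that the subproblems are solved to approximate second-order stationarity. Then, for almost every proximal center, either the outer iterates tend to infinity, or the acceleration phase eventually takes over and converges with R-order greater than one. No constraint qualification, second-order sufficiency, isolatedness of solutions or existence of multipliers is assumed, so complementarity constraints are covered. The limit is stationary for the infeasibility measure and, if feasible, satisfies the approximate KKT conditions. We also give conditions under which it is a solution, and a local version for finitely smooth data under a growth condition. Finally, we prove that no deterministic method using first and second derivatives attains a fixed R-order greater than one per evaluation on all analytic problems.

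**Key words.** Augmented Lagrangian, degenerate constraints, complementarity constraints, superlinear convergence, extrapolation, Puiseux series.

**AMS subject classifications.** 90C30, 90C33, 65K05, 65H20.

## 1. Introduction.

We are concerned with the problem

$$\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & h(x)=0,\ g(x)\le 0,\end{array}\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$ are at least twice continuously differentiable and, in the main results, real analytic. The constraints may be degenerate in any way. An important case is the mathematical program with complementarity constraints (MPCC), whose constraints include

$$G(x)\ge0,\quad H(x)\ge0,\quad \langle G(x),H(x)\rangle\le0.\tag{1.2}$$

Izmailov, Solodov and Uskov [15] showed that augmented Lagrangian methods are a robust global strategy for such problems. They also found that the late iterations are expensive, and that the Newton-type acceleration of [4] does not cure this. They left open how to accelerate the method on degenerate problems. We ask how much is possible in principle: can the final phase be made superlinear *whatever the degeneracy*?

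The available answers need regularity of some kind. Stabilized SQP [26, 13] and the method of multipliers [9] converge fast without constraint qualifications, and globalizations based on the augmented Lagrangian exist [16, 11]. However, the dual iterates must come close to a multiplier that satisfies the second-order sufficient condition (SOSC), or at least is noncritical. They are often attracted to critical multipliers instead [14], and at a degenerate solution there may be no multiplier at all. Recent results for proximal Newton methods rest on error bounds [19]. For equations, deflation restores quadratic convergence at zeros that are isolated in complex space, but it uses derivatives whose order grows with the singularity [20]. A superlinear homotopy endgame for polynomial systems of corank one is given in [17].

Our starting point is a feature shared by the examples in [15]. The iterates there behave like fractional powers of the penalty parameter, such as $c^{-1/3}$ or $c^{-1/12}$. Such trajectories converge slowly, but they are predictable.

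Using this predictability is an old idea. Extrapolation along penalty trajectories is due to Fiacco and McCormick [10], and superlinear path following for regular problems was analyzed in [12]. Square roots of the path parameter are used for degenerate linear complementarity problems in [25], and higher roots for semidefinite central paths in [3]. Closest to our acceleration phase is the power series endgame of Morgan, Sommese and Wampler [21], which fits a fractional power series to a homotopy path. The proximal term comes from [22], and the use of a generic center from probability-one homotopies [6].

We add two ingredients. The first is a conditioning estimate whose exponent does not depend on the problem. For a generic center, the inverse Hessian of the subproblem is $O(c)$ at all nearly stationary points in a bounded set. Its proof is in the spirit of the quantitative Sard theorems in [27, 18]. The second is a stable recursion that starts from a single point, takes one Newton step per iteration, and increases $c$ doubly exponentially. Together they give accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ Newton steps on analytic problems, provided the subproblems can be solved and the outer iterates do not tend to infinity. To our knowledge, such a bound was not previously known without regularity assumptions.

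The results are asymptotic and assume exact arithmetic. The constants depend on the problem, and the guaranteed order may be close to one. We make no claim about practical performance.

Section 2 states the algorithm and describes its limits. Section 3 proves the main theorem. Section 4 treats convergence to solutions, including MPCC solutions that are not strongly stationary, and finitely smooth data. Section 5 shows that for deterministic methods the order must depend on the problem.

As for notation, $\|\cdot\|$ is the Euclidean or the spectral norm, and $I$ is the identity matrix. We write $A\succeq A'$ if $A-A'$ is positive semidefinite. A *null set* is a set of Lebesgue measure zero. A sequence $\{y^j\}$ converges to $\bar y$ with *R-order at least* $\sigma>1$ if $\|y^j-\bar y\|=O(\exp(-\beta\sigma^j))$ for some $\beta>0$.

## 2. The algorithm and its limit points.

The Lagrangian and the augmented Lagrangian of (1.1) are

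$$L(x,\lambda,\mu)=f(x)+\langle\lambda,h(x)\rangle+\langle\mu,g(x)\rangle,$$

$$L_c(x,\lambda,\mu)=f(x)+\frac1{2c}\big(\|\lambda+ch(x)\|^2+\|\max\{0,\mu+cg(x)\}\|^2\big).$$

Fix any $\bar\lambda\in\mathbb R^l$ and $\bar\mu\in\mathbb R^m_+$, for instance the result of some ordinary multiplier iterations. These estimates will not be updated, so from here on the scheme is a shifted quadratic penalty method. For a *center* $a\in\mathbb R^n$ and $t=1/c$, set

$$F_t(x)=L_{1/t}(x,\bar\lambda,\bar\mu)+\frac t2\|x-a\|^2.$$

With $\lambda_t(x)=\bar\lambda+h(x)/t$ and $\mu_t(x)=\max\{0,\bar\mu+g(x)/t\}$, we have

$$F_t'(x)=\frac{\partial L}{\partial x}(x,\lambda_t(x),\mu_t(x))+t(x-a).\tag{2.1}$$

Since $F_t$ is only piecewise twice differentiable, we use the matrix

$$A_t(x)=\frac{\partial^2L}{\partial x^2}(x,\lambda_t(x),\mu_t(x))+\frac1t\Big(h'(x)^{\rm T}h'(x)+g_J'(x)^{\rm T}g_J'(x)\Big)+tI.\tag{2.2}$$

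Here $g_J$ consists of the components indexed by $J=J_t(x)=\{i\mid g_i(x)+t\bar\mu_i>-t^6\}$. A point $x$ is accepted as a solution of the subproblem if

$$\|F_t'(x)\|\le t^6,\qquad A_t(x)\succeq-t^2I.\tag{2.3}$$

This test holds in a neighborhood of every local minimizer $x^*$ of $F_t$. To see this, replace $\max\{0,g_i+t\bar\mu_i\}$ by $g_i+t\bar\mu_i$ if the latter is nonnegative at $x^*$, and by zero otherwise. The resulting smooth function majorizes $F_t$ near $x^*$ and equals it at $x^*$. Its Hessian at $x^*$ is therefore positive semidefinite, and hence so is $A_t(x^*)$. Finally, $J_t(x)\supset J_t(x^*)$ for $x$ near $x^*$.

We first state the acceleration phase.

**ALGORITHM 2.1.** The input is a center $a$, a point $y^0$, a number $t\in(0,1/2]$ and an integer $q\ge1$. Set

$$p=4q,\qquad \sigma=1+\frac1{20q},\qquad t_j=t\exp\big(-t^4(\sigma^j-1)\big),\qquad s_j=t_j^{1/q}\quad(j\ge1-p).$$

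Set $y^j=y^0$ for $1-p\le j<0$, and start with $j=1$.

1. Extrapolate:
$$\hat y^j=\sum_{i=1}^p w_{ji}\,y^{j-i},\qquad w_{ji}=\prod_{1\le\nu\le p,\ \nu\ne i}\frac{s_j-s_{j-\nu}}{s_{j-i}-s_{j-\nu}}.\tag{2.4}$$
2. If $A_{t_j}(\hat y^j)$ is not positive definite, stop. Otherwise set
$$y^j=\hat y^j-A_{t_j}(\hat y^j)^{-1}F_{t_j}'(\hat y^j).\tag{2.5}$$
3. If
$$\|y^j-\hat y^j\|\le t_j^3,\qquad\|y^j-y^{j-1}\|\le s_j^{1/2},\qquad\|y^j-y^0\|\le\frac1{\ln(1/t)},\tag{2.6}$$
increase $j$ by 1 and return to step 1. Otherwise stop.

A run of Algorithm 2.1 is called *successful* if it never stops. As in [4], unsuccessful attempts at acceleration are discarded.

**ALGORITHM 2.2.** Choose centers $a^0,a^1,\ldots$ and $c_0\ge2$. Set $k=0$.

1. With $a=a^k$ and $t=1/c_k$, compute a point $x^k$ satisfying (2.3).
2. For $q=1,\ldots,\lceil\ln c_k\rceil$ in turn, run Algorithm 2.1 with these $a$ and $t$, and with $y^0=x^k$.
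3. If all these runs stop, choose $c_{k+1}\ge2c_k$, increase $k$ by 1 and return to step 1.

Thus Algorithm 2.2 either generates infinitely many outer iterates or enters a successful run. The second outcome is always a fast one.

**PROPOSITION 2.1.** *Let the data be twice continuously differentiable. In a successful run, $\{y^j\}$ converges to some $\bar x$ with R-order at least $1+1/(20q)$. Moreover, $\hat y^j\to\bar x$ and*

$$\|F_{t_j}'(\hat y^j)\|=O(t_j^2).\tag{2.7}$$

*The point $\bar x$ is stationary for $\|h(\cdot)\|^2+\|\max\{0,g(\cdot)\}\|^2$. If it is feasible, it satisfies the approximate KKT conditions: there are $\lambda^j$ and $\mu^j\ge0$ such that*

$$\frac{\partial L}{\partial x}(\hat y^j,\lambda^j,\mu^j)\to0,\qquad \mu^j_i=0\ \text{ for large } j\text{ whenever } g_i(\bar x)<0.\tag{2.8}$$

*Proof.* Since $s_{j+1}/s_j\to0$, the second test in (2.6) shows that $\{y^j\}$ has a limit $\bar x$, and

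$$\|y^j-\bar x\|\le\sum_{i>j}s_i^{1/2}=O(s_j^{1/2})=O\big(\exp(-t^4\sigma^j/(2q))\big).$$

The first test gives $\hat y^j\to\bar x$. Hence $\|A_{t_j}(\hat y^j)\|=O(1/t_j)$, and (2.7) follows from (2.5) and the same test.

Evaluate (2.1) at $\hat y^j$ with $t=t_j$, multiply by $t_j$, and pass to the limit. This gives $h'(\bar x)^{\rm T}h(\bar x)+g'(\bar x)^{\rm T}\max\{0,g(\bar x)\}=0$. For (2.8), take $\lambda^j=\lambda_{t_j}(\hat y^j)$ and $\mu^j=\mu_{t_j}(\hat y^j)$. ∎

These are the usual global guarantees of an augmented Lagrangian method, and as usual the limit may be infeasible. A feasible point satisfying (2.8) and the relaxed constant positive linear dependence condition is a KKT point [1]. The points $\hat y^j$ also satisfy an approximate second-order condition, of the kind used in [2] to obtain M-stationarity for MPCC.

## 3. General superlinear convergence theory.

It remains to show that a successful run occurs. We call a set or a mapping *definable* if it is globally subanalytic. This class contains semialgebraic sets and restrictions of analytic functions to closed balls. It is closed under Boolean operations, products and projections. We use the following standard facts [7, 8].

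- **(F1)** A discrete definable set is finite. A definable subset of $\mathbb R$ is a finite union of points and intervals.
- **(F2)** Let $\Gamma_b\subset\mathbb R\times\mathbb R^n$ be a definable family of sets with finite fibers over $\mathbb R$. There is $N$, independent of $b$, such that $\Gamma_b$ is a union of at most $N$ points and at most $N$ graphs of continuous definable mappings with monotone components, defined on open intervals.
- **(F3)** The boundary of a definable subset of $\mathbb R^d$ has dimension less than $d$. Definable subsets of $\mathbb R^d$ of dimension less than $d$ are null. If $Y\ne\emptyset$ is definable, then $\dim(\operatorname{cl}Y\setminus Y)<\dim Y$.
- **(F4)** A bounded definable mapping on $(0,\delta)$ has, for small $t$, the form $x(t)=\xi(t^{1/q})$, where $q\ge1$ is an integer and $\xi$ is analytic near $0$.

We call a mapping as in (F4) an *arc of index $q$*, and write $x(0)=\xi(0)$.

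Let $O_t$ be the open set of points near which the signs of all the functions $g_i+t\bar\mu_i$ are constant. For analytic data, $F_t$ is analytic on $O_t$. For a closed ball $B$, let $B^+$ be the concentric closed ball whose radius is larger by one.

**LEMMA 3.1.** *Let the data be analytic, and let $B$ be a closed ball. There is a closed null set $Z_B$ with the following property. For each $a\notin Z_B$ there are $\gamma>0$ and a finite, possibly empty, family of arcs $x_i(\cdot)$ such that for all $t\in(0,\gamma]$:*

*(a) if $x\in B^+$ and $\|F_t'(x)\|\le\gamma t$, then $x\in O_t$, and every eigenvalue of $F_t''(x)$ has modulus at least $\gamma t$;*

*(b) the stationary points of $F_t$ in $B^+$ are the points $x_i(t)$;*

*(c) if $x\in B$ and $\|F_t'(x)\|<\gamma t/2$, then $\|x-x_i(t)\|\le2\|F_t'(x)\|/(\gamma t)$ for some $i$.*

*Proof.* Define

$$\Phi_t(x)=x+\frac1t\frac{\partial L_{1/t}}{\partial x}(x,\bar\lambda,\bar\mu).$$

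This mapping does not depend on $a$, and $F_t'(x)=t(\Phi_t(x)-a)$.

For $\varepsilon>0$, let $W_\varepsilon$ consist of the pairs $(t,\Phi_t(x))$ with $t\in(0,1)$ and $x\in B^+$ for which either $x\notin O_t$, or $\Phi_t'(x)$ has an eigenvalue of modulus at most $\varepsilon$. This set is definable. Denote its slice at $t$ by $W_\varepsilon(t)$. We claim that for every cube $Q=[-R,R]^n$ there is $C_Q$ such that

$$\operatorname{vol}(W_\varepsilon(t)\cap Q)\le C_Q\,\varepsilon\qquad\forall\,t\in(0,1),\ \forall\,\varepsilon>0.\tag{3.1}$$

The complement of $O_t$ is null, and $\Phi_t$ is locally Lipschitz, so the image of this complement is null. By Sard's theorem, so is the set of critical values of $\Phi_t$ on $O_t$. It therefore suffices to consider points $x\in B^+\cap O_t$ at which $\Phi_t'(x)$ is invertible. If this matrix has an eigenvalue of modulus at most $\varepsilon$, then some entry $(i,j)$ of its inverse has modulus at least $1/(n\varepsilon)$.

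Fix $i$ and $j$, and let $e^j$ be the $j$th coordinate vector. Consider the sets

$$\Gamma_{t,b}=\{(r,x)\mid x\in B^+\cap O_t,\ \det\Phi_t'(x)\ne0,\ \Phi_t(x)=b+re^j\}.$$

Their fibers over $r$ are discrete, hence finite, and (F2) applies with $N$ independent of $(t,b)$. Along each of the graphs $r\mapsto x(r)$, the inverse function theorem gives $x'(r)=\Phi_t'(x(r))^{-1}e^j$. By monotonicity, the integral of the modulus of the $i$th component of $x'(r)$ is at most $\operatorname{diam}B^+$.

Consequently, the set of $r$ for which this modulus is at least $1/(n\varepsilon)$ on some graph has measure at most $Nn\varepsilon\operatorname{diam}B^+$. Fubini's theorem and summation over $(i,j)$ prove (3.1).

Now define the closed set

$$Z_B=\{a\mid(0,a)\in\operatorname{cl}W_\varepsilon\ \ \forall\,\varepsilon>0\}.$$

Fix $\varepsilon$, and let $Y$ be the boundary of $W_\varepsilon$ relative to $(0,1)\times\mathbb R^n$. By (F3), $\dim Y\le n$, and the set $Y_0=\{a\mid(0,a)\in\operatorname{cl}Y\}$ has dimension less than $n$. Thus $Y_0$ is null.

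If $a\in Z_B\setminus Y_0$, then for some $\delta>0$ the connected set $(0,\delta)\times\{a'\mid\|a'-a\|<\delta\}$ meets $W_\varepsilon$ and misses $Y$. It is therefore contained in $W_\varepsilon$, so $a\in W_\varepsilon(t)$ for all small $t$. Fatou's lemma and (3.1) give $\operatorname{vol}(Z_B\cap Q)\le C_Q\varepsilon$. Since $\varepsilon$ and $Q$ are arbitrary, $Z_B$ is null.

Let $a\notin Z_B$. Then a neighborhood of $(0,a)$ misses some $W_\varepsilon$, which gives (a) for small $\gamma$. By (a), the stationary points of $F_t$ in $B^+$ are isolated. After decreasing $\gamma$, assertion (b) follows from (F1), (F2) and (F4).

To prove (c), let $z$ minimize $\|F_t'(\cdot)\|+(\gamma t/2)\|\cdot-x\|$ over $B^+$. Comparison with the value at $x$ gives

$$\|F_t'(z)\|\le\|F_t'(x)\|,\qquad\|z-x\|\le2\|F_t'(x)\|/(\gamma t)<1.$$

Thus $z$ is interior to $B^+$, and (a) applies at $z$. If $F_t'(z)\ne0$, then $\|F_t'(\cdot)\|$ has a gradient of norm at least $\gamma t$ at $z$, contradicting minimality. Hence $z$ is one of the points $x_i(t)$. ∎

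We call an arc $x(\cdot)$ *regular* if there is $C>0$ such that, for all small $t$ and all $y$ with $\|y-x(t)\|\le t^3$,

$$A_t(y)\succeq\frac tC I,\qquad\|F_t'(y)-A_t(y)(y-x(t))\|\le C\Big(\frac{\|y-x(t)\|^2}t+t^6\Big).\tag{3.2}$$

The next lemma shows that Algorithm 2.1 follows such an arc to its end.

**LEMMA 3.2.** *Let $x(\cdot)$ be a regular arc of index $q$. If $t$ is small enough and $\|y^0-x(t)\|\le t^4/2$, then the run of Algorithm 2.1 with this $q$ is successful, and*

$$\|y^j-x(t_j)\|\le t_j^4\qquad\forall\,j\ge1-p.\tag{3.3}$$

*In particular, $y^j\to x(0)$.*

*Proof.* The constants in $O(\cdot)$ below depend on the arc and on $q$, but not on $t$ or $j$. Put

$$\tau_j=\ln(1/t_j)=(\ln(1/t)-t^4)+t^4\sigma^j.$$

The term in parentheses is positive, so $\tau_j\le\sigma\tau_{j-1}$. Since $\sigma^p\le e^{1/5}<5/4$, we obtain

$$t_{j-i}\le t_j^{4/5},\qquad i=1,\ldots,p.\tag{3.4}$$

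We next bound the weights. Each factor of $w_{ji}$ in (2.4) has modulus $(1-e^{-u})/|1-e^{-v}|$, where

$$u=(\tau_j-\tau_{j-\nu})/q>0,\qquad v=(\tau_{j-i}-\tau_{j-\nu})/q\ne0.$$

Any two of the $p$ increments of $\tau_{j-p},\ldots,\tau_j$ have ratio at most $5/4$, so $u\le2p|v|$. By concavity of $r\mapsto1-e^{-r}$,

$$1-e^{-u}\le2p(1-e^{-|v|})\le2p|1-e^{-v}|.$$

Therefore

$$\sum_{i=1}^p|w_{ji}|\le(2p)^p.\tag{3.5}$$

We prove (3.3) by induction. For $j\le0$ we have $t\le t_j\le te^{t^4}$, whence $\|x(t_j)-x(t)\|=O(t^{4+1/q})$. So (3.3) holds for these $j$ if $t$ is small.

Let $j\ge1$, and assume (3.3) for all smaller indices. Formula (2.4) is Lagrange interpolation in the variable $s$, and $x(t_i)=\xi(s_i)$ with $\xi$ analytic. The interpolation remainder formula, (3.4) and (3.5) give

$$\|\hat y^j-x(t_j)\|\le\sum_{i=1}^p|w_{ji}|\,t_{j-i}^4+O\Big(\prod_{i=1}^ps_{j-i}\Big)=O(t_j^{16/5}).\tag{3.6}$$

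For small $t$ this is at most $t_j^3/2$. Thus (3.2) applies, the matrix in step 2 is positive definite, and

$$\|y^j-x(t_j)\|\le C^2\Big(\frac{\|\hat y^j-x(t_j)\|^2}{t_j^2}+t_j^5\Big)=O(t_j^{22/5}).$$

For small $t$ this is at most $t_j^4$, which proves (3.3).

It remains to check (2.6). The first test follows from (3.3) and (3.6). Next, $\|y^i-x(0)\|=O(s_i)$ for $0\le i\le j$. Hence $\|y^j-y^{j-1}\|=O(s_j^{4/5})$ and $\|y^j-y^0\|=O(t^{1/q})$. The other two tests therefore also hold for small $t$. ∎

We now show that points accepted by (2.3) lie near regular arcs. To cover finite smoothness later, we allow the data to differ slightly from analytic ones. A tilde marks the objects built from these analytic data.

**LEMMA 3.3.** *Let $f,h,g$ be twice continuously differentiable, let $\tilde f,\tilde h,\tilde g$ be analytic, and let $a\notin\tilde Z_B$. Suppose that $c_k\to\infty$, that $x^k\in B$ satisfies (2.3) with $t=1/c_k$, and that $x^k\to\bar x$. Assume one of the following:*

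*(i) the two sets of data coincide;*

*(ii) for some $\alpha\in(0,1]$, we have $\|x^k-\bar x\|=O(c_k^{-\alpha})$, and the differences between the two sets of data, together with their first two derivatives, are $O(\|x-\bar x\|^{7/\alpha})$.*

*Then one of the arcs given by Lemma 3.1 for the analytic data is regular for the data $f,h,g$, ends at $x(0)=\bar x$, and satisfies $\|x^k-x(1/c_k)\|=O(c_k^{-5})$ along a subsequence.*

*Proof.* We first compare the two problems for small $t$, at points $y$ near $\bar x$. In case (ii) we restrict attention to $\|y-\bar x\|=O(t^\alpha)$. At such points the data and their first two derivatives differ by $O(t^7)$, so

$$\|F_t'(y)-\tilde F_t'(y)\|=O(t^6).\tag{3.7}$$

Suppose in addition that $\|\tilde F_t'(y)\|\le\gamma t/2$. The Lipschitz constant of $\tilde F_t'$ on $B^+$ is $O(1/t)$. Hence Lemma 3.1(a) applies throughout the ball of radius $t^3$ around $y$. On this ball each function $\psi_i=\tilde g_i+t\bar\mu_i$ has constant sign, and $\tilde F_t''$ has Lipschitz constant $O(1/t)$.

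If an index $i$ belongs to exactly one of the sets $J_t(y)$ and $\{i\mid\psi_i(y)>0\}$, then $|\psi_i(y)|\le2t^6$. Since $\psi_i$ does not change sign on the ball, Taylor's formula gives

$$t^3\|\tilde g_i'(y)\|\le|\psi_i(y)|+O(t^6)=O(t^6).$$

Such an index thus contributes $O(t^5)$ to the difference between $A_t(y)$ and $\tilde F_t''(y)$. All other contributions are $O(t^6)$, and so

$$\|A_t(y)-\tilde F_t''(y)\|=O(t^5).\tag{3.8}$$

Now take $y=x^k$ and $t=1/c_k$. By (2.3) and (3.7), $\|\tilde F_t'(x^k)\|=O(t^6)$. By Lemma 3.1(c), along a subsequence $x^k$ is within $O(t^5)$ of $x(t)$ for one fixed arc. Hence $x(0)=\bar x$. In case (ii), the estimate $\|x(t)-\bar x\|=O(t^\alpha)$ holds along this subsequence. It then holds for all small $t$, because it is decided by the leading term of the series.

By (2.3) and (3.8), $\tilde F_t''(x^k)\succeq-2t^2I$. Lipschitz continuity gives $\tilde F_t''(x(t))\succeq-3t^2I$ along the subsequence, and Lemma 3.1(a) improves this to

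$$\tilde F_t''(x(t))\succeq\gamma tI.$$

The set of $t$ for which this holds is definable and accumulates at $0$. By (F1), it contains all small $t$.

Finally, let $\|y-x(t)\|\le t^3$. For small $t$ we have $\|\tilde F_t'(y)\|=O(t^2)$ and

$$\tilde F_t''(y)\succeq\frac{\gamma t}2I,\qquad\|\tilde F_t'(y)-\tilde F_t''(y)(y-x(t))\|=O\big(\|y-x(t)\|^2/t\big).$$

Together with (3.7) and (3.8), these estimates give (3.2). ∎

The following is the main result. Its last part requires no genericity assumption.

**THEOREM 3.4.** *Let $f$, $h$ and $g$ be real analytic on $\mathbb R^n$.*

*(a) For every closed ball $B$ and every $a$ outside the closed null set $Z_B$, there are $\bar t>0$ and $\bar q$ with the following property. If $t\le\bar t$ and $y^0\in B$ satisfies (2.3), then Algorithm 2.1 is successful for some $q\le\bar q$. For polynomial data of degree at most $d$, where $d\ge1$, one can take $\bar q=(2d-1)^n$.*

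*Assume further that step 1 of Algorithm 2.2 can be carried out whenever it is reached.*

*(b) For almost every $a$, Algorithm 2.2 with $a^k\equiv a$ either generates outer iterates with $\|x^k\|\to\infty$, or enters a successful run after finitely many outer iterations.*

*(c) Suppose that $\{a^k\}$ takes infinitely often each value in a dense subset of some ball. Then Algorithm 2.2 either generates an unbounded sequence of outer iterates, or enters a successful run after finitely many outer iterations.*

*A successful run converges with R-order greater than one to a point with the properties in Proposition 2.1. It comes within $\varepsilon$ of this point in $O(\log\log(1/\varepsilon))$ steps.*

*Proof.* Suppose that the first claim in (a) is false. Then there are $c_k\to\infty$ and $x^k\in B$, satisfying (2.3) with $t=1/c_k$, for which all the runs with $q\le k$ stop. We may assume that $\{x^k\}$ converges. Lemma 3.3(i) gives a regular arc, of some index $q$, with $\|x^k-x(1/c_k)\|=O(c_k^{-5})$ along a subsequence. This contradicts Lemma 3.2.

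For polynomial data the same argument works once we show that the least index $q$ of each arc in Lemma 3.1 is at most $(2d-1)^n$. By (F1), the signs of $g_i(x(t))+t\bar\mu_i$ are constant for small $t$. The equation $tF_t'(x)=0$ along the arc is thus a fixed polynomial system $P(t,x)=0$, of degree at most $2d-1$ in $x$, with nonsingular Jacobian in $x$.

By analytic continuation, $\xi(s)$ is a nonsingular solution of $P(s^q,\cdot)=0$ for all small complex $s\ne0$. Since $q$ is least, the $q$ points $\xi(\omega s)$ with $\omega^q=1$ are distinct for small $s\ne0$. Bézout's theorem gives the bound.

By (a), if $a\notin Z_B$, an outer iteration with $a^k=a$, $x^k\in B$ and sufficiently large $c_k$ is the last one. For (b), take $a$ outside the union of the sets $Z_B$ over all balls of integer radius centered at $0$. An infinite outer sequence then visits each of these balls only finitely often.

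For (c), suppose that an infinite outer sequence lies in a ball $B$. The closed null set $Z_B$ cannot contain a dense subset of a ball. Thus some $a\notin Z_B$ is used infinitely often, which is a contradiction.

The final assertions follow from Proposition 2.1. ∎

## 4. Convergence to solutions, including those of MPCC.

Theorem 3.4 uses only approximate stationarity of the outer iterates. If the outer iterate is also good in value, as in [15, Theorem 2.2], and the penalty parameter is large, the limit is a solution.

**THEOREM 4.1.** *Let the data be analytic. Let $U$ be a closed ball meeting the feasible set, let $S$ be the set of minimizers of $f$ over the feasible points in $U$, and fix $x^*\in S$. For each center $a^0$ outside a closed null set there is $\bar c$ with the following property. Suppose that $c_0\ge\bar c$ and that $x^0\in U$ satisfies, for $t=1/c_0$, both (2.3) and*

$$F_t(x^0)\le F_t(x^*)+t.\tag{4.1}$$

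*Then Algorithm 2.2 enters a successful run at $k=0$, and this run converges to a point of $S$ with R-order greater than one.*

*If $S$ lies in the interior of $U$, then for large $c_0$ every minimizer of $F_t$ over $U$ is such a point $x^0$.*

*Proof.* We have $F_t(x^*)=f(x^*)+O(t)$, and $f$ is bounded on $U$. Hence (4.1) implies

$$f(x^0)\le f(x^*)+O(t),\qquad\|h(x^0)\|+\|\max\{0,g(x^0)\}\|=O(t^{1/2}).\tag{4.2}$$

By compactness, $\operatorname{dist}(x^0,S)\to0$ as $t\to0$, uniformly over the points of $U$ satisfying (4.1). If $S$ is interior to $U$, the minimizers of $F_t$ over $U$ are therefore unconstrained local minimizers for small $t$. This proves the last assertion.

Take $B=U^+$ and $a^0\notin Z_B$. By Theorem 3.4(a), for large $c_0$ a successful run occurs at $k=0$. Let $\bar x$ be its limit. By (2.6), $\|\bar x-x^0\|\le1/\ln c_0<1$, so $\hat y^j\in B$ for large $j$.

By (2.7) and Lemma 3.1(c), $\bar x$ is one of the finitely many endpoints $x_i(0)$. These endpoints do not depend on $c_0$, and those outside $S$ are at a positive distance from $S$. Since $\operatorname{dist}(\bar x,S)\to0$ as $c_0\to\infty$, we conclude that $\bar x\in S$ for large $c_0$. ∎

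Taking a small ball $U$, we see that Theorem 4.1 applies to every strict local minimizer of an analytic problem. In particular, it applies to every strict local minimizer of an analytic MPCC written in the form (1.2), with no MPCC constraint qualification. The next two examples have no Lagrange multipliers, so the local theories in [26, 13, 9] do not apply to them.

**EXAMPLE 4.1.** Minimize $x$ subject to $x^2=0$ [15, Example 2.1]. For $\bar\lambda=0$, the stationarity equation is $1+2x^3/t+t(x-a)=0$. Its unique real solution is an arc of index 3 with $x(t)\sim-(t/2)^{1/3}$. Increasing $c$ by a fixed factor gives only linear convergence. For almost every $a$, small $t$ and $y^0$ satisfying (2.3), Algorithm 2.1 with $q=3$ converges R-superlinearly to the solution $0$.

**EXAMPLE 4.2.** Minimize $x_1+x_2-x_3$ subject to

$$x_3\le4x_1,\quad x_3\le4x_2,\quad x_1\ge0,\quad x_2\ge0,\quad x_1x_2\le0.$$

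This MPCC comes from [23]. It is the problem `scholtes4`, for which an unbounded dual sequence is reported in [15]. Feasibility implies $x_3\le0$, so $0$ is the unique solution. The vector $(1,1,4)$ is a descent direction satisfying the linearized constraints. Hence $0$ is not a KKT point, that is, not strongly stationary. Theorem 4.1 nevertheless applies with $S=\{0\}$.

Near a minimizer with growth of finite order, analyticity can be replaced by finite smoothness. Condition (4.3) below holds with $\kappa=2$ under SOSC, but it does not require multipliers to exist.

**THEOREM 4.2.** *Let $x^*$ be feasible. Suppose that for some $\kappa\ge1$ and $\delta>0$,*

$$\max\big\{f(x)-f(x^*),\ \|h(x)\|,\ \|\max\{0,g(x)\}\|\big\}\ge\delta\|x-x^*\|^\kappa\tag{4.3}$$

*on a closed ball $U$ centered at $x^*$. Let the data be of class $C^r$ for an integer $r\ge14\kappa+2$.*

*Then for each $a$ outside a closed null set there are $\bar t>0$ and $\bar q$ with the following property. If $t\le\bar t$ and $x^0\in U$ satisfies (2.3) and (4.1), then for some $q\le\bar q$ Algorithm 2.1 started at $x^0$ converges to $x^*$ with R-order at least $1+1/(20q)$.*

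*Proof.* Let $\tilde f,\tilde h,\tilde g$ be the Taylor polynomials of degree $r$ at $x^*$, and take $a\notin\tilde Z_U$. Suppose that the assertion fails. Then there are $c_k\to\infty$ and admissible points $x^k$ from which no run with $t=1/c_k$ and $q\le k$ is successful with limit $x^*$.

By (4.2) and (4.3), $\|x^k-x^*\|=O(c_k^{-\alpha})$ with $\alpha=1/(2\kappa)$. The Taylor remainders and their first two derivatives are $O(\|x-x^*\|^{r-2})$, and $r-2\ge7/\alpha$. Thus Lemma 3.3(ii) applies with $\bar x=x^*$, and Lemma 3.2 gives a contradiction. ∎

Some finiteness assumption of this kind is to be expected. For infinitely differentiable scalar equations with zeros of arbitrary multiplicity, the linear rate of bisection is essentially optimal [24].

## 5. No order is attainable on all analytic problems.

The order guaranteed above depends on the problem. We now show that every deterministic method has this limitation.

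By a *method* we mean any deterministic rule of the following form. At step $k$ it selects a point $z^k$, receives the values and the first two derivatives of the data there, and reports an approximation $x^k$. It may use all the information received so far, and its other computations are unrestricted.

**THEOREM 5.1.** *For every method and every $\sigma>1$, there is an analytic mapping $h:\mathbb R^2\to\mathbb R^2$ with exactly one zero $\bar x$ such that the following holds. On the problem of minimizing $\|x\|^2$ subject to $h(x)=0$, the approximations $x^k$ do not converge to $\bar x$ with R-order at least $\sigma$.*

As in classical bounds on the order of root-finding methods [5], we perturb the data without changing the answers already given. The additional difficulty is that the solution has to be moved while its degeneracy is preserved.

*Proof.* The mapping $(x_1,x_2)\mapsto(\tanh x_1,\tanh x_2)$ is an analytic diffeomorphism of $\mathbb R^2$ onto $Q=(-1,1)^2$, and it does not increase distances. By composing with it, we may assume that all queries and approximations lie in $Q$, and construct $h$ on $Q$ only.

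*The form of the problem.* Choose an integer $\ell\ge2$ with $21\ell<\sigma^\ell$, and set

$$N=21\ell,\qquad\nu=19\ell(8\ell)^\ell,\qquad M=3\ell(\nu+1)+2,\qquad\rho_b=\rho_0^{N^b}\quad(b=0,1,\ldots).$$

Here $\rho_0>0$ is sufficiently small, depending only on $\ell$. Let $\|\cdot\|_D$ be the supremum norm on $D=\{z\in\mathbb C^2\mid|z_1|,|z_2|\le2\}$. We use mappings

$$h=(u,\ v^M+uw),$$

where $u(z)$, $v(z_1)$ and $w(z)$ are real polynomials. Initially $u=z_2$, $v=z_1$ and $w=0$.

Stage $b$ answers the next $\ell$ queries. It modifies each polynomial at most $\ell$ times, each time by at most $\rho_b$ in $\|\cdot\|_D$. The total change of each polynomial is thus at most $1/10$.

By Cauchy's estimates, $v'$ and $\partial u/\partial z_2$ stay within $1/10$ of $1$ for $|z_1|,|z_2|\le1$. Hence $v$ always has exactly one zero in $(-1,1)$, of modulus at most $1/10$, and $h$ has exactly one zero in $Q$.

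Let $\xi_b$ be the zero of $v$ at the start of stage $b$. We shall arrange that

$$|\xi_{b+1}-\xi_b|\le\rho_b^{20\ell},\qquad|z_1-\xi_{b+1}|\ge3\rho_{b+1}\tag{5.1}$$

for every query $z$ of stage $b$, and also for $z=x^{(b+1)\ell}$. Summing the later displacements then gives, for all these points,

$$|z_1-\xi_{b'}|\ge2\rho_{b+1}\qquad\forall\,b'>b.\tag{5.2}$$

*Answering the queries of a stage.* Write $\rho=\rho_b$ and $\xi=\xi_b$, and number the queries of this stage $z^1,\ldots,z^\ell$. Call $z^j$ *near* if $|z^j_1-\xi|\le2^{-j}\rho$, and *far* otherwise. All queries of earlier stages count as far.

For $1\le j\le\ell+1$, let $\omega_j(\zeta)$ be the product of $(\zeta-z_1)^3$ over the far queries $z$ preceding step $j$ of this stage. We claim that

$$\|\omega_j\|_D\le\rho^{-18\ell}|\omega_j(\zeta)|\qquad\text{if }|\zeta-\xi|\le2^{-j}\rho.\tag{5.3}$$

Each linear factor has modulus at most 3 on $D$. By (5.2), a factor from stage $b'<b$ has modulus at least $\rho_{b'+1}$ at $\zeta$. Since $3/\rho_{b'+1}\le\rho_{b'+1}^{-2}$ and $\rho_1\cdots\rho_b\ge\rho^2$, the earlier stages contribute at most $\rho^{-12\ell}$ to the ratio. A factor from the present stage has modulus at least $2^{-\ell-1}\rho$ at $\zeta$, so these factors contribute at most $\rho^{-6\ell}$. This proves (5.3).

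Set $\eta_0=\rho^{19\ell}$ and $\eta_j=\eta_{j-1}^{8\ell}$, so that $\eta_\ell=\rho^\nu$. Before answering a near query $z^j$, we ensure that $|u(z^j)|\ge\eta_j$. If this inequality fails, we add to $u$ the polynomial

$$2\eta_j\,\frac{\omega_j(z_1)}{\omega_j(z^j_1)}\prod_{i<j,\ z^i\text{ near}}\left(\frac{u(z)-u(z^i)}{u(z^j)-u(z^i)}\right)^3.$$

It equals $2\eta_j$ at $z^j$, so the inequality then holds. It vanishes with its first two derivatives at all earlier queries, so the earlier answers are preserved. The denominators in the product have modulus at least $\eta_{j-1}/2$. By (5.3), the norm of this polynomial is at most

$$2\eta_j\,\rho^{-18\ell}(10/\eta_{j-1})^{3\ell}\le\rho\,\eta_j\,\eta_{j-1}^{-6\ell-2}\le\rho.$$

Far queries are answered without any modification. At the end of the stage,

$$|u(z^i)|\ge\rho^\nu\quad\text{for every near query }z^i.\tag{5.4}$$

*Moving the solution.* The method now reports $x^{(b+1)\ell}$. Choose $\xi_{b+1}$ satisfying (5.1). This is possible because $\ell+1$ intervals of length $6\rho^{21\ell}$ cannot cover an interval of length $2\rho^{20\ell}$. Put

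$$\tilde v=v-v(\xi_{b+1})\,\frac{\omega_{\ell+1}}{\omega_{\ell+1}(\xi_{b+1})}.$$

Then $\tilde v(\xi_{b+1})=0$, and (5.3) gives $\|\tilde v-v\|_D\le2\rho^{2\ell}\le\rho$. Write

$$\tilde v^M-v^M=(\tilde v-v)S,\qquad S=\sum_{i=0}^{M-1}\tilde v^{\,i}v^{M-1-i}.$$

On the complex disc $|\zeta-\xi|\le2\rho$ we have $|v|,|\tilde v|\le4\rho$, so $|S|\le M(4\rho)^{M-1}$ there.

Let $T$ be the remainder of $S$ upon division by $\prod_{z^i\text{ near}}(\zeta-z_1^i)^3$. It is the Hermite interpolant of $S$ at no more than $3\ell$ nodes, counted with multiplicity, all within $\rho$ of $\xi$. By Cauchy's formula on the circle $|\zeta-\xi|=2\rho$, a divided difference of order $i$ has modulus at most $2\rho^{-i}M(4\rho)^{M-1}$. Newton's interpolation formula then gives

$$\|T\|_D\le C\rho^{M-1-3\ell}.$$

Here and below, $C$ depends only on $\ell$.

Let $P=\prod_{z^i\text{ near}}(1-u/u(z^i))^3$. Then $1-P=uV$, where $V$ is a polynomial in $u$. By (5.4), $\|V\|_D\le C\rho^{-3\ell\nu}$. Set

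$$\tilde w=w-(\tilde v-v)TV.$$

By the choice of $M$, $\|\tilde w-w\|_D\le C^2\rho^2\le\rho$. Replacing $(v,w)$ by $(\tilde v,\tilde w)$ changes the second component of $h$ by

$$(\tilde v-v)\big((S-T)+TP\big).$$

The first factor vanishes with its first two derivatives at all far queries. The second factor does so at all near queries. Thus every answer given so far is preserved, and the stage is complete.

*Passing to the limit.* The polynomials converge uniformly on $D$. The limit mapping $h$ is analytic on $Q$ and has exactly one zero $\bar x$ there, with $\bar x_1=\lim\xi_b$. It agrees with all the answers given, so the method applied to it produces the same approximations. By (5.2),

$$\|x^{b\ell}-\bar x\|\ge2\rho_0^{N^b},\qquad b=1,2,\ldots.$$

Since $N<\sigma^\ell$, this excludes R-order $\sigma$. ∎

**REMARK 5.1.** The constant in the order $1+1/(20q)$ has not been optimized, and we do not know the best dependence of the order on the degeneracy. We also do not know whether Theorem 3.4 remains true when the multiplier estimates are updated at every outer iteration.
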